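# The Price of Separability in Mixed Variable Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequency modulated (FM) kernels couple discrete and continuous variables in order to make Bayesian optimization more sample efficient than it is with a product kernel. We determine how large this gain can be. We compare the minimax simple regret over the unit ball of an FM kernel with that of the best product kernel whose unit ball contains it. If the FM kernel has regret $T^{-a}$ after $T$ noisy evaluations, then some product kernel has regret $T^{-g(a)}$, where

$$g(a)=\max_{q\in\{2,3,\dots\}}\ \min\Big\{\frac aq,\ \frac{2aq-1}{2q-2}\Big\}.$$

This holds on every graph, up to factors polynomial in the number of variables and in $\log T$. For every $a\in(0,1/2]$, there are FM kernels for which no product kernel has a better exponent. The ModLap kernel of Oh, Gavves and Welling attains the extreme gap at $a=1/3$, with regret $T^{-1/3}$ against $T^{-1/6}$. In contrast, a sum of two product kernels always recovers the exponent $a$.

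## 1 Introduction

Bayesian optimization (BO) is often applied to search spaces that mix discrete and continuous variables, for instance when a network architecture is tuned together with its learning rate. Its sample efficiency depends on the kernel of the surrogate model. The default choice multiplies a kernel on the discrete variables by a kernel on the continuous ones.

Oh et al. [2021] argued that this product is too rigid. Their frequency modulated (FM) kernels give each graph frequency its own dependence on the continuous distance, and their experiments suggest that the coupling saves evaluations. Existing regret bounds for mixed spaces do not show whether any saving is forced. They grow with the number of categorical combinations and do not compare a coupled kernel with the best product.

We make this comparison on equal terms. A product kernel is admissible for an FM kernel if its unit ball contains the unit ball of the FM kernel. This is the condition under which the standard guarantees for the product model cover the same objectives. The two factors and their scale are otherwise arbitrary, and may be tuned to the budget.

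In this paper, *(i)* we bound the loss of the best admissible product for every FM kernel, *(ii)* we prove a matching lower bound, which determines the exponent $g(a)$, *(iii)* we show that ModLap, the kernel used by Oh et al., attains the bound at $a=1/3$, and *(iv)* we show that the loss disappears when a second product is added. The gain from modulation is therefore real and can be exponential in the number of variables. Two separable terms are enough to obtain all of it.

## 2 Preliminaries

### 2.1 Bayesian Optimization in an RKHS

All kernels are real and positive semidefinite. We write $k\preceq k'$ if $k'-k$ is a kernel. This holds exactly when the unit ball of the reproducing kernel Hilbert space (RKHS) of $k$ lies in that of $k'$ [Aronszajn, 1950]. The *height* of $k$ is $\|k\|=\sup_xk(x,x)$, and its *rank* is the dimension of its RKHS.

An algorithm knows $k$ and chooses $x_1,\dots,x_T$ adaptively. It observes each $F(x_t)$ with independent $N(0,1)$ noise and returns a point $\hat x$. The minimax simple regret is

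$$r(T,k)=\inf_{\text{algorithms}}\ \sup_{\|F\|_{\mathcal H_k}\le1}\mathbb E\Big[\sup_xF(x)-F(\hat x)\Big].$$

It is monotone in $k$ and is at most $2\|k\|^{1/2}$.

### 2.2 Kernels on mixed variables

The search space is $\mathcal V\times\mathcal C$, with $\mathcal V$ finite and $\mathcal C\subseteq[0,1]^D$ compact. For a graph on $\mathcal V$ with Laplacian $U\,\mathrm{diag}(\lambda_i)\,U^\top$, Oh et al. [2021] define

$$k((v,c),(v',c'))=\sum_iU_{vi}\,f(\lambda_i,\|c-c'\|)\,U_{v'i}.\tag{1}$$

Their scalable form multiplies one such kernel per discrete variable $p$, with all factors sharing the same distance. ModLap is the scalable form with $f(\lambda,t)=(1+\beta_p\lambda+\alpha_pt^2)^{-1}$. We treat both forms together. Let $G_b(c,c')=e^{-b\|c-c'\|^2}$.

**Definition 2.1 (FM kernel).** An FM kernel is a kernel of height at most one of the form

$$k=\int_{[0,\infty)}S(db)\otimes G_b,$$

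where $S$ is a finite measure with values in the positive semidefinite $\mathcal V\times\mathcal V$ matrices. We assume Hölder continuity: for some $H\ge2$ and $\eta\in(0,1]$,

$$\int(1-e^{-bs})\,S_{vv}(db)\le(Hs)^\eta\qquad\text{for all } v\in\mathcal V,\ s>0.$$

By Schoenberg [1938], a continuous $f(\lambda,\cdot)$ that is positive definite in every dimension is a mixture of Gaussians. For such $f$, both (1) and the scalable form have the stated representation. This includes ModLap and ModDif, on arbitrary weighted graphs. Lengthscales are absorbed by rescaling $\mathcal C$.

**Definition 2.2 (Best separable model).** A *product kernel* is $A\otimes B$, where $A$ is any kernel on $\mathcal V$ and $B$ is any kernel on $\mathcal C$. For $j=1,2$, let

$$r_j(T,k)=\inf\{r(T,k'):\ k'\succeq k,\ k'\text{ is a sum of }j\text{ product kernels}\}.$$

Clearly $r\le r_2\le r_1$. Below, $c$ and $C$ are positive constants that depend at most on $\eta$ and may change between occurrences.

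## 3 The Price of Separability

### 3.1 Covering FM kernels by product kernels

**Theorem 3.1.** Let $k$ be an FM kernel with $r(T,k)\le\varepsilon$, where $T^{-1/2}\le\varepsilon\le1$. Put $N=T\varepsilon^2$. Let $T'\ge1$ and $L=2+\log|\mathcal V|+D+\log(HTT')$. Then, for every integer $q\ge2$,

$$r_1(T',k)\le(qL)^C\Big(\varepsilon^{1/q}+\sqrt{N^{q/(q-1)}/T'}\Big).$$

Moreover, $r_2(T,k)\le L^C\varepsilon$.

Here $N$ plays the role of an effective dimension. A single product trades the pair $(N,\varepsilon)$ for $(N^{q/(q-1)},\varepsilon^{1/q})$. The proof sorts each type of variable into $q$ levels of increasing rank.

**Proposition 3.2 (Graded cover).** In the setting of Theorem 3.1, let $M=(74N)^{1/(q-1)}$. There are kernels $A_1,\dots,A_q$ on $\mathcal V$ and continuous kernels $B_1,\dots,B_q$ on $\mathcal C$, all of height at most $L^C$, such that

$$k\preceq\sum_{i+j\le q}A_i\otimes B_j+\varepsilon^2\sum_{i+j>q}A_i\otimes B_j.\tag{2}$$

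For $i<q$, both $A_i$ and $B_i$ have rank at most $(qL)^CM^i$, and the feature map of $B_i$ is Lipschitz with constant $\exp(L^C)$.

*Proof.* See Supp. Sec. C. ∎

*Proof of Theorem 3.1.* For $0<\delta\le1$, define the product kernel

$$k_\delta=\delta^{-q}\Big(\sum_i\delta^iA_i\Big)\otimes\Big(\sum_j\delta^jB_j\Big).$$

The coefficient of $A_i\otimes B_j$ is $\delta^{i+j-q}$. It is at least $1$ when $i+j\le q$, and lies in $[\delta^q,\delta]$ otherwise. Taking $\delta=\varepsilon^{2/q}$, we get $k_\delta\succeq k$ from (2).

The terms with $i+j\le q$ have total rank at most $(qL)^CM^q$ and total height at most $(qL)^C\delta^{-q}$. By the Lipschitz bound, their feature map has a $\sqrt\delta$-net of log-cardinality at most $(qL)^C$. The remaining terms have total height at most $(qL)^C\delta$. Lemma A.3 therefore gives

$$r(T',k_\delta)\le(qL)^C\big(\sqrt\delta+\sqrt{M^q/T'}\big),\tag{3}$$

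provided its condition $\Gamma\le T'$ holds. If that condition fails, the bracket in (3) is at least $(qL)^{-C}$. We then use the choice $\delta=1$, whose kernel $k_1$ dominates $k$ and has height at most $(qL)^C$. Since $M^q\le74^2N^{q/(q-1)}$, the first claim follows.

For the second claim, take $q=1+\lceil\log_2(74N)\rceil\le CL$. Then $M\le2$ and $M^q\le148N$. With $\delta=\varepsilon^2$, the sum $k_\delta+\varepsilon^2k_1$ dominates $k$ by (2). The argument for (3) applies to this sum, with $T'=T$, and gives $L^C\varepsilon$. ∎

### 3.2 The Cycle Obstruction

A product kernel that covers several product terms must also cover their recombinations. Rescaling the factors can suppress some of these, but it cannot suppress all of them along a cycle.

**Lemma 3.3.** Let $A_u,B_u$ be nonzero kernels and $w_u>0$, for $u\in\mathbb Z/n\mathbb Z$. Suppose that $A\otimes B\succeq w_uA_u\otimes B_u$ for every $u$. Then:

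(a) There are $t_u>0$ with $A\succeq t_uA_u$ and $B\succeq(w_u/t_u)B_u$.

(b) For some $u$, $A\otimes B\succeq(w_0\cdots w_{n-1})^{1/n}A_{u+1}\otimes B_u$.

*Proof.* Write $A[\mu]$ for the quadratic form of $A$ at a finitely supported signed measure $\mu$. Testing on $\mu\otimes\nu$ gives $A[\mu]B[\nu]\ge w_uA_u[\mu]B_u[\nu]$. Let $t_u$ be the infimum of $A[\mu]/A_u[\mu]$ over $A_u[\mu]>0$. Choosing $\nu$ with $B_u[\nu]>0$ shows that $t_u>0$. Passing to the infimum gives $t_uB[\nu]\ge w_uB_u[\nu]$ for all $\nu$, which proves (a).

By (a), $A\otimes B\succeq(w_ut_{u+1}/t_u)A_{u+1}\otimes B_u$ for every $u$. The product of these $n$ coefficients is $w_0\cdots w_{n-1}$, which proves (b). ∎

**Theorem 3.4.** Let $q\ge1$ be an integer, let $M\ge2$ be a power of two, and let $0<\varepsilon\le1$. There is an FM kernel $k$ of the form (1), on $q\log_2M$ binary variables and one continuous variable, with $\eta=1$ and $H=M^{2q}$, such that for every $T\ge1$,

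$$r(T,k)\le\big(2+q\log(MT/\varepsilon)\big)^C\Big(\varepsilon+\sqrt{M^{q-1}/T}\Big),$$

$$r_1(T,k)\ge\frac1{12\sqrt q}\min\Big\{\varepsilon^{1/(q+1)},\sqrt{M^q/T}\Big\}-\frac1{2\sqrt T}.$$

The modulating function satisfies properties FM-P1 to FM-P3 of Oh et al. [2021], and $k$ decreases with $\|c-c'\|$.

*Proof.* See Supp. Sec. D. ∎

The kernel has $q$ large terms of size about $M^{q-1}$ and one small term that is rough in both types. They form a cycle of length $q+1$ in which every recombination has size about $M^q$.

The case $q=1$ already gives an exponential separation. Take $P$ binary variables, so that $M=2^P$, and take $\varepsilon=P^{-\kappa}$ for a large constant $\kappa$. For large $P$, the FM model reaches regret $\varepsilon^{3/4}$ with polynomially many evaluations. Every admissible product model needs more than $2^P$.

### 3.3 The exact exponent

The two bounds meet for every value of the regret exponent.

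**Corollary 3.5.** Fix $a\in(0,1/2]$, and let $g$ be the function in the abstract.

(a) Let $k_T$ be FM kernels with a common $\eta$, with $\log|\mathcal V|+D+\log H=T^{o(1)}$, and with $r(T,k_T)\le T^{-a+o(1)}$. Then $r_1(T,k_T)\le T^{-g(a)+o(1)}$ and $r_2(T,k_T)\le T^{-a+o(1)}$.

(b) There is such a sequence with $r_1(T,k_T)\ge T^{-g(a)-o(1)}$.

*Proof.* Put $e_q=a/q$, and put

$$h_q=\frac{2aq-1}{2q-2}=a-\frac{1-2a}{2(q-1)}\quad(q\ge2),\qquad h_1=-\infty.$$

With $\varepsilon=T^{-a+o(1)}$ and $T'=T$, the two terms in Theorem 3.1 are $T^{-e_q+o(1)}$ and $T^{-h_q+o(1)}$. This proves (a).

The sequence $e_q$ decreases to zero, while $h_q$ is nondecreasing with limit $a$. Let $q\ge1$ be the largest integer with $h_q<e_q$. Then $g(a)=\max\{h_q,e_{q+1}\}$. Apply Theorem 3.4 with this $q$ and with $\varepsilon=T^{-a}$. Choose $M$ within a factor two of $T^{(1-2a)/(q-1)}$ if $q\ge2$, and within a factor two of $T$ if $q=1$. The upper bound is $T^{-a+o(1)}$. The minimum in the lower bound has order $T^{-g(a)}$, which dominates $T^{-1/2}$ because $g(a)\le1/4$. ∎

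For example, $g(a)=a/2$ for $a\ge1/3$, $g(1/4)=1/12$, and $g(a)\sim2a^2$ as $a\to0$.

### 3.4 Separability in practice

**ModLap.** A polynomial gap does not require a new modulating function.

**Theorem 3.6.** For every sufficiently large integer $M$, there is a ModLap kernel $k$, scaled to height at most one, on two nominal variables with $M$ and $M^2$ categories and two continuous variables, such that at $T=M^3$,

$$r(T,k)\le T^{-1/3}(\log T)^C,\qquad r_1(T,k)\ge c\,T^{-1/6}(\log T)^{-1/2}.$$

*Proof.* See Supp. Sec. D. ∎

Since $g(1/3)=1/6$, no FM kernel has a larger polynomial gap at this exponent.

**Choice of factors.** The best product can be taken from a simple family. Suppose that $A\otimes B$ dominates $\sum_{u=1}^mA_u\otimes B_u$. By Lemma 3.3(a), for suitable $t_u>0$,

$$\sum_uA_u\otimes B_u\preceq\Big(\sum_ut_uA_u\Big)\otimes\Big(\sum_ut_u^{-1}B_u\Big)\preceq m^2A\otimes B.$$

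Multiplying a kernel by $m^2$ multiplies its regret by at most $m$, since one can divide the observations by $m$ and add noise. We apply this to the sum in Lemma B.1, which the products in Theorem 3.1 dominate. For kernels of the form (1), the bound on $r_1$ is then attained by a spectral graph kernel times a mixture of RBF kernels and one remainder term.

**Scope.** The results are uniform statements at a finite budget. The hard kernels depend on $T$, with $\log|\mathcal V|=O(\log T)$ in Corollary 3.5(b). The lower bounds concern product models that contain the objectives. They do not exclude good performance of a misspecified product surrogate. We count evaluations and make no claim about computation.

## 4 Related work

Besides FM kernels, coupled models for mixed variables include the sum and product kernel of Ru et al. [2020] and the hybrid diffusion kernel of Deshwal et al. [2021]. Wan et al. [2021] bound the information gain of mixed kernels through the rank of the categorical factor, using a composition bound of Krause and Ong [2011]. To our knowledge, no earlier result separates a coupled mixed variable kernel from all admissible products, or determines the largest possible separation.

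For a given kernel, regret is now well understood. Scarlett et al. [2017] proved lower bounds for particular kernels, and Ma and Scarlett [2026] proved a general lower bound for cumulative regret. Our Lemma A.1 adapts their hard functions to simple regret. It rests on regularized optimal design [Kiefer and Wolfowitz, 1960; Camilleri et al., 2021]. Lemma A.3 is the maximum variance argument of Vakili et al. [2021], combined with a low rank plus residual bound as in Janz et al. [2026]. We claim no novelty for these two lemmas. Misspecified kernel bandits, a different comparison from ours, are studied by Bogunovic and Krause [2021] and Maran and Szepesvári [2026].

Separable approximation of a covariance matrix is usually measured in Frobenius norm [Van Loan and Pitsianis, 1993; Genton, 2007]. That criterion ensures neither containment of the function class nor a regret bound. The index set $i+j\le q$ in (2) is the hyperbolic cross of Smolyak [1963]; see Dũng et al. [2018]. The telescoping step in Lemma 3.3 is the one familiar from cyclical monotonicity [Rockafellar, 1966].

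## 5 Conclusion

We determined the worst-case cost of replacing an FM kernel by a product kernel that models the same objectives. The regret exponent falls from $a$ to $g(a)$, and ModLap attains this loss at $a=1/3$. This gives a precise sense in which modeling dependence between variable types improves sample efficiency. It also limits the claim, since two suitably chosen product kernels recover the whole gain up to factors polynomial in $L$.

# Supplementary Material

## A Spectral tails and regret

In this section, kernels are continuous on compact metric spaces, with feature map $\phi_x$. A *design* is a probability measure $\pi$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\rho_\pi=\int\phi_x\otimes\phi_x\,d\pi$, which are also those of the integral operator on $L^2(\pi)$. For real $n>0$, define

$$\tau_k(n)=\sup_\pi\sum_{i\ge n}\lambda_i.$$

Thus $\tau_k(1)=\|k\|$, and $\tau_k(n)=0$ exactly when $k$ has rank less than $n$. The sum above is the minimum trace left after projecting out fewer than $n$ directions in $L^2(\pi)$. Hence

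$$k\preceq\theta k'+z\quad\Longrightarrow\quad\tau_k(n)\le\theta\tau_{k'}(n)+\|z\|.\tag{4}$$

Also, for any design,

$$\tau_k(n)\ge\operatorname{tr}\rho_\pi-n\lambda_1.\tag{5}$$

Projection onto a subspace $E$ of feature space splits $k$ into a kernel of rank at most $\dim E$ and a kernel of height $\sup_x\operatorname{dist}(\phi_x,E)^2$.

**Lemma A.1.** For every $n>0$:

(a) There is a subspace $E$ with $\dim E\le4n$ and $\sup_x\operatorname{dist}(\phi_x,E)^2\le4\tau_k(n)$.

(b) For every $T\ge1$,

$$r(T,k)\ge\frac14\sqrt{\min\{\tau_k(n),\,n/T\}}-\frac1{2\sqrt T}.$$

*Proof.* Fix $t>0$. The function $\log\det(I+t\rho_\pi)$ is weakly continuous in $\pi$, so it has a maximizer $\pi$. Put $\rho=\rho_\pi$, $W=I+t\rho$ and $s=\operatorname{tr}(\rho W^{-1})$. Differentiating towards a point mass gives

$$\langle\phi_x,W^{-1}\phi_x\rangle\le s\quad\text{for all }x.\tag{6}$$

Averaging shows that equality holds $\pi$-almost surely.

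Let $E$ be spanned by the eigenvectors of $\rho$ with $t\lambda_i\ge1$. Each contributes at least $1/(2t)$ to $s$, and $W^{-1}\succeq I/2$ on $E^\perp$. Therefore

$$\dim E\le2ts,\qquad\operatorname{dist}(\phi_x,E)^2\le2s.\tag{7}$$

(a) If $\tau_k(n)=0$, take the span of all features. Otherwise set $t=n/\tau_k(n)$. Then $s\le n/t+\tau_k(n)=2\tau_k(n)$, and (7) applies.

(b) Set $t=4T$. By (7), either $2ts\ge n$ or $\tau_k(n)\le2s$. Thus $s\ge\frac18\min\{\tau_k(n),n/T\}$, and we may assume $s>0$.

Draw $z\sim\pi$ and put $F_z=W^{-1}\phi_z/\sqrt s$. By (6) and Cauchy–Schwarz, $F_z$ has norm at most one, $|F_z|\le\sqrt s$ everywhere, and $F_z(z)=\sqrt s$ almost surely. Since $W^{-1}\rho W^{-1}\preceq W^{-1}/t$, every $x$ satisfies

$$\mathbb E_zF_z(x)^2=s^{-1}\langle\phi_x,W^{-1}\rho W^{-1}\phi_x\rangle\le1/t.$$

Let $\mathbb P$ be the joint law of $z$ and a run on $F_z$. Let $\mathbb Q$ be the joint law of $z$ and an independent run on the zero function. The chain rule gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\le T/(2t)=1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. Hence

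$$\mathbb E_{\mathbb P}F_z(\hat x)\le\mathbb E_{\mathbb Q}\max\{F_z(\hat x),0\}+\sqrt s/4\le t^{-1/2}+\sqrt s/4.$$

The regret is at least $\frac34\sqrt s-t^{-1/2}$, which proves (b). ∎

**Lemma A.2.** If $n,n'\ge1$ and $nn'\ge2n_0$, then $\tau_{A\otimes B}(n_0)\ge\frac12\tau_A(n)\tau_B(n')$.

*Proof.* Fix a design for $A$ and cap its eigenvalues at $\lambda_{\lceil n\rceil}$. The capped sequence has sum $\Sigma\ge\sum_{i\ge n}\lambda_i$, and its entries are at most $\Sigma/n$. Do the same for $B$, obtaining $\Sigma'$.

The eigenvalues under the product design dominate the products of the capped entries. These products have sum $\Sigma\Sigma'$, and each is at most $\Sigma\Sigma'/(nn')$. Removing fewer than $n_0$ of them leaves at least $\Sigma\Sigma'/2$. Take the supremum over the two designs. ∎

**Lemma A.3.** Let $k=k'+k''$, where $k'$ has rank at most $n$, $\|k'\|\le\Lambda$ and $\|k''\|\le\xi^2$. Let $\mathcal X'$ be a finite $\xi$-net in the feature metric of $k'$. If

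$$\Gamma:=n\log(1+T\Lambda)+T\xi^2\le T,$$

then $r(T,k)\le C\sqrt{\Gamma\log(2|\mathcal X'|)/T}$.

*Proof.* At each step, query the point of $\mathcal X'$ with the largest posterior variance $\sigma_{t-1}^2$ under $k$ and unit noise. These points do not depend on the observations. For the resulting Gram matrices,

$$\sum_t\log(1+\sigma_{t-1}^2(x_t))=\log\det(I+K)\le\log\det(I+K')+\operatorname{tr}K''\le\Gamma.$$

The largest variance is nonincreasing in $t$, so $\sigma_T^2\le e^{\Gamma/T}-1\le2\Gamma/T$ on $\mathcal X'$.

If $w$ is the weight vector of the posterior mean at $x$, then

$$\sigma_T^2(x)=\Big\|\phi_x-\sum_tw_t\phi_{x_t}\Big\|^2+\|w\|^2.$$

So the bias and the Gaussian standard deviation of that mean are both at most $\sigma_T(x)$. Its expected maximum error on $\mathcal X'$ is thus at most $C\sqrt{\Gamma\log(2|\mathcal X'|)/T}$. Return its maximizer. Restricting to $\mathcal X'$ costs at most $3\xi\le3\sqrt{\Gamma/T}$. ∎

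**Lemma A.4.** Let $D\le2$ and $0<\varepsilon\le1$. Let $B$ be a stationary kernel on $[0,1]^D$ whose spectral probability measure has mass at most $\varepsilon^2$ outside $\|\omega\|\le\Omega$. Then $B$ is the sum of a kernel of rank at most $C(\Omega+\log(e/\varepsilon))^D$ and a kernel of height at most $2\varepsilon^2$.

*Proof.* Use the features $e^{i\omega\cdot c}$ with the real part of the $L^2$ inner product. On $\|\omega\|\le\Omega$, their Taylor polynomials of degree less than $n$ have error at most $(2e\Omega/n)^n$. This is at most $\varepsilon$ once $n\ge\max\{4e\Omega,\log_2(1/\varepsilon)\}$. The polynomials, set to zero outside the ball, lie in a real space of dimension at most $n^D$. ∎

## B FM kernels as short sums of products

**Lemma B.1.** Let $k$ be an FM kernel and $T^{-1/2}\le\varepsilon\le1$. There are $m\le L^C$ kernels $S_u$ on $\mathcal V$ of height at most $2$, numbers $0\le b_u\le\exp(L^C)$, and a continuous product kernel $S_*\otimes B_*$ of height at most $\varepsilon^2$, such that

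$$k\preceq k^+:=\sum_{u=1}^mS_u\otimes G_{b_u}+S_*\otimes B_*.$$

Moreover, for each $u$, $S_u\otimes G_{b_u}\preceq4k+z_u$ for a continuous kernel $z_u$ with $\|z_u\|\le2\varepsilon^2$.

*Proof.* Put $t=2D+8\log(1/\varepsilon)$ and $\kappa=1+1/t$. The spectral measure of $G_b$ is $\gamma_b=N(0,2bI_D)$. For $b\le b'\le\kappa b$, comparing densities gives

$$\gamma_b\le2\gamma_{b'}\ \text{ everywhere},\qquad\gamma_{b'}\le2\gamma_b\ \text{ on }\{\|\omega\|^2\le2b't\}.$$

The complement of the latter set has $\gamma_{b'}$-mass $\Pr(\chi_D^2>t)\le2^{D/2}e^{-t/4}\le\varepsilon^2$. Thus

$$G_b\preceq2G_{b'},\qquad G_{b'}\preceq2G_b+Z_{b'},\qquad\|Z_{b'}\|\le\varepsilon^2.\tag{8}$$

Let $I_l=(\kappa^{l-1},\kappa^l]$ for $l\in\mathbb Z$, and let $l_0=\lceil Ct\log(tH/\varepsilon)\rceil$ with $C$ sufficiently large.

*Middle scales.* For each $|l|\le l_0$, include the term $2S(I_l)\otimes G_{\kappa^l}$. By (8), it dominates the contribution of $I_l$ to $k$ and satisfies the last assertion of the lemma.

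*Large scales.* The Hölder condition at $s=1/b$ gives $S_{vv}([b,\infty))\le2(H/b)^\eta$. For $l>l_0$, the contribution of $I_l$ is dominated by $2S(I_l)\otimes G_{\kappa^l}$. This product has height $h_l\le4(H\kappa^{1-l})^\eta$.

*Small scales.* Let $\phi^b$ be the feature map of $G_b$ on $\mathbb R^D$. Let $R_b$ be the kernel with features $\phi^b_c-\phi^b_0$, and let $\mathbf 1=G_0$. The triangle inequality gives

$$\|R_b\|\le2Db,\qquad G_b\preceq2\cdot\mathbf 1+2R_b,\qquad\mathbf 1\preceq2G_b+2R_b.$$

The comparison $\gamma_b\le2\gamma_{\kappa^l}$ also gives $R_b\preceq2R_{\kappa^l}$ for $b\in I_l$. With $I_-=[0,\kappa^{-l_0-1}]$, the contribution of $I_-$ is therefore dominated by

$$2S(I_-)\otimes\mathbf 1+\sum_{l<-l_0}4S(I_l)\otimes R_{\kappa^l}.$$

Include the first term in the main sum. It is dominated by $4k$ plus a kernel of height $8D\kappa^{-l_0-1}\le2\varepsilon^2$. The other terms have heights $h_l\le8D\kappa^l$.

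*Remainder.* Rescale each nonzero leftover product so that both factors have height $\sqrt{h_l}$. Their sum is dominated by the product $S_*\otimes B_*$ of the summed factors. Summing the two geometric series gives

$$\|S_*\otimes B_*\|^{1/2}\le\sum_{|l|>l_0}\sqrt{h_l}\le Ct\sqrt{DH}\,\kappa^{-\eta l_0/2}\le\varepsilon.$$

The series converge uniformly, so $B_*$ is continuous. Finally, $m=2l_0+2$ and $b_u\le\kappa^{l_0}$ satisfy the stated bounds. ∎

## C Proof of Proposition 3.2

Since $r(T,k)\le\varepsilon$ and $T^{-1/2}\le\varepsilon$, Lemma A.1(b) gives $\min\{\tau_k(n),n/T\}\le36\varepsilon^2$ for every $n$. Taking $n=37N$ yields $\tau_k(37N)\le36\varepsilon^2$. For the terms of Lemma B.1, (4) then gives

$$\tau_{S_u\otimes G_{b_u}}(37N)\le146\varepsilon^2.\tag{9}$$

Fix $u$. Apply Lemma A.1(a) to $S_u$ with $n=M,M^2,\dots,M^{q-1}$. Let $E_i$ be the sum of the first $i$ resulting subspaces, with $E_0=\{0\}$, and let $E_q$ be the whole feature space. Projecting onto $E_i\ominus E_{i-1}$ gives $S_u=\sum_{i=1}^qS_{u,i}$, where

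$$\|S_{u,i}\|\le a_{u,i}:=4\tau_{S_u}(M^{i-1}),\qquad\operatorname{rank}S_{u,i}\le4qM^i\quad(i<q).$$

In the same way, $G_{b_u}=\sum_{j=1}^qG_{u,j}$, with the same rank bounds and

$$\|G_{u,j}\|\le d_{u,j}:=\max\{4\tau_{G_{b_u}}(M^{j-1}),\,\varepsilon^2\}.$$

We always have $a_{u,i}\le8$ and $d_{u,j}\le4$. If $i+j>q$, then $M^{i-1}M^{j-1}\ge M^{q-1}=74N$, so Lemma A.2 and (9) apply. With $C_0=16\cdot2\cdot146$, we obtain

$$a_{u,i}\,d_{u,j}\le\begin{cases}C_0,&i+j\le q,\\ C_0\,\varepsilon^2,&i+j>q.\end{cases}\tag{10}$$

Omitting zero terms, define

$$A_i=C_0\sum_u\frac{S_{u,i}}{a_{u,i}},\qquad B_j=\sum_u\frac{G_{u,j}}{d_{u,j}}.$$

If the remainder is nonzero, also add $S_*/\|S_*\|$ to $A_q$ and $B_*/\|B_*\|$ to $B_q$.

Expand each $S_u\otimes G_{b_u}$ into its pieces and apply (10). All cross terms in $A_i\otimes B_j$ are kernels, so the right side of (2) dominates $k^+$, and hence $k$.

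The heights are at most $C_0(m+1)$, and the ranks below level $q$ are at most $4qmM^i$. Projections contract feature distances and $d_{u,j}\ge\varepsilon^2$. Hence, for $j<q$, the squared Lipschitz constant of the feature map of $B_j$ is at most $2m\varepsilon^{-2}\max_ub_u$. ∎

## D Proofs of the lower bounds

### D.1 Proof of Theorem 3.4

*Construction.* Divide $P=q\log_2M$ binary variables into $q$ equal groups, and put $\zeta=\varepsilon^2/(2P)$. In the hypercube graph, give weight $\zeta^{-2p}$ to the edges that flip a variable in group $p$. For $u=0,\dots,q$, let $A_u$ be the heat kernel at time $\zeta^{2u+1}$, scaled to unit diagonal.

On a variable in group $p$, the factor of $A_u$ is $\theta J+(1-\theta)I$. Here $J$ is the all-ones matrix and $\theta=\tanh(\zeta^{2(u-p)+1})$. Thus $\theta\le\zeta$ for $p\le u$, and $\theta\ge1-\zeta$ for $p>u$. Two facts follow.

- Keeping only the parts $\theta J$ in the groups $p>u$ splits $A_u$ into a kernel of rank at most $M^u$ and a kernel of height at most $P\zeta\le\varepsilon^2$.
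- Under the uniform design, the top eigenvalue of $A_u$ is $\prod(1+\theta)/2\le M^{-u}(1+\zeta)^P\le2M^{-u}$.

On $[0,1]$, let $B_j=G_{M^{2j}}$. By Lemma A.4 and the Gaussian tail bound, $B_j$ splits into a kernel of rank at most $CM^j\log(e/\varepsilon)$ and one of height at most $2\varepsilon^2$. Under the uniform design, its top eigenvalue is at most its largest row integral, which is at most $2M^{-j}$.

Define

$$k=\frac1{2q}\sum_{u=0}^{q-1}A_u\otimes B_{q-1-u}+\frac{\varepsilon^2}2A_q\otimes B_q.$$

This kernel has height at most one and the form (1). Its modulating function is a positive combination of functions $e^{-s\lambda}e^{-bt^2}$ with $s,b>0$.

Such a combination is positive and decreasing in $\lambda$, and positive definite in the continuous variable. For $0\le t_1<t_2$, the difference $f(\lambda,t_1)-f(\lambda,t_2)$ is positive, strictly decreasing and convex in $\lambda$. These are FM-P1 to FM-P3. Heat kernels are entrywise nonnegative, so $k$ decreases with $\|c-c'\|$.

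*Upper bound.* The splittings above express $k$ as a kernel of rank at most $CqM^{q-1}\log(e/\varepsilon)$ plus a kernel of height at most $2\varepsilon^2$. The feature map is $2M^q$-Lipschitz in $c$, so there is an $\varepsilon$-net with at most $CM^{2q}/\varepsilon$ points. Lemma A.3 gives the bound. If its condition fails, the bound follows from $r\le2$.

*Lower bound.* Let $A\otimes B\succeq k$. Apply Lemma 3.3(b) to the $q+1$ terms of $k$ in the displayed order. The geometric mean of their weights is at least

$$w=\varepsilon^{2/(q+1)}/(2q).$$

The recombinations are $A_{u+1}\otimes B_{q-1-u}$ for $0\le u<q$, and $A_0\otimes B_q$. In each of them, the two indices sum to $q$. Under the uniform design, each therefore has trace one and top eigenvalue at most $4M^{-q}$.

By (5), $A\otimes B$ dominates a continuous kernel with $\tau(M^q/8)\ge w/2$. Lemma A.1(b) and monotonicity give

$$r(T,A\otimes B)\ge\frac14\sqrt{\min\{w/2,\ M^q/(8T)\}}-\frac1{2\sqrt T},$$

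which implies the claim. ∎

### D.2 Proof of Theorem 3.6

*Construction.* Take complete graphs on $M$ and $M^2$ vertices, and let $\mathcal C=[0,1]^2$. Their nonzero Laplacian eigenvalues are $M$ and $M^2$. Choose

$$\alpha_1=M,\qquad1+\beta_1M=M,\qquad\alpha_2=1,\qquad1+\beta_2M^2=M^4.$$

Write $\psi_\alpha=(1+\alpha\|c-c'\|^2)^{-1}$. Let $J_p$ be the all-ones matrix of variable $p$, and let $Q_p$ be the projection orthogonal to its constant vectors. ModLap, multiplied by $M^3/4$, is

$$k=\tfrac14\big(J_1\psi_M+Q_1\psi_1\big)\big(J_2\psi_1+M^{-2}Q_2\psi_{M^{-4}}\big).$$

It has height at most one.

*Upper bound.* The terms containing $Q_2$ have total height at most $M^{-2}$. The other two terms are

$$\tfrac14J_1\otimes J_2\otimes\psi_M\psi_1\qquad\text{and}\qquad\tfrac14Q_1\otimes J_2\otimes\psi_1^2.$$

For independent standard exponential variables $Y_1,Y_2$, we have $\psi_M\psi_1=\mathbb E\,G_{MY_1+Y_2}$ and $\psi_1^2=\mathbb E\,G_{Y_1+Y_2}$. Lemma A.4 thus applies with $\varepsilon=1/M$, and with $\Omega=C\sqrt M\log M$ and $\Omega=C\log M$ respectively.

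Since $Q_1$ has rank $M-1$, the kernel $k$ splits into a kernel of rank at most $CM\log^2M$ and one of height at most $CM^{-2}$. There is a $1/M$-net of size polynomial in $M$. At $T=M^3$, Lemma A.3 gives $r(T,k)\le M^{-1}(\log M)^C$.

*Lower bound.* The kernel $k$ dominates both

$$\tfrac14(Q_1\otimes J_2)\otimes\psi_1^2\qquad\text{and}\qquad\tfrac1{4M^2}(J_1\otimes Q_2)\otimes\psi_M\psi_{M^{-4}}.$$

By Lemma 3.3(b), every admissible product dominates $1/(4M)$ times one of

$$(Q_1\otimes J_2)\otimes\psi_M\psi_{M^{-4}}\qquad\text{and}\qquad(J_1\otimes Q_2)\otimes\psi_1^2.$$

Under the uniform design, the two discrete factors have top eigenvalues $M^{-1}$ and $M^{-2}$. The top eigenvalue of $\psi_1^2$ is at most one. That of $\psi_M\psi_{M^{-4}}$ is at most its largest row integral, which is bounded by

$$\pi\int_0^2\frac{ds}{1+Ms}=\frac\pi M\log(1+2M).$$

Both recombinations therefore have trace at least $1/2$ and top eigenvalue at most $CM^{-2}\log M$. By (5), both satisfy $\tau(cM^2/\log M)\ge1/4$. At $T=M^3$, Lemma A.1(b) now gives

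$$r_1(T,k)\ge\frac14\sqrt{\min\Big\{\frac1{16M},\ \frac c{M\log M}\Big\}}-\frac1{2M^{3/2}}.$$

For large $M$, this is at least $c\,(M\log M)^{-1/2}$. ∎
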